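# The Exact Dependence of Estimation Error on the Approximation Rate in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the approximation rate $\rho$ of an inference algorithm enters the worst-case estimation error of linear structured prediction. The PAC-Bayes bound of Wu et al. [2017] has complexity $(1+\rho)^2\|w\|^2\ln(2m\lambda/\|w\|^2)$, where $m$ is the sample size and $\lambda$ counts active features. With a different posterior, we reduce this to $\|w\|^2(1+\rho^2\ln\lambda)$ for underestimate inference and to $\|w\|^2(\rho^2+\ln\lambda)$ for overestimate inference. The empirical term does not increase, and the rate is $1/m$ when that term vanishes. Lower bounds for all posteriors match up to universal constants. For underestimation with $\|w\|\le B$, the dependence on $\lambda$ disappears when $\rho B<1$ and is unavoidable when $\rho B>1$. We also obtain the optimal bound for stable inference algorithms, which does not involve $\rho$.

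## 1 Introduction

A linear structured predictor scores every candidate output for an input $x$ and returns the best one:
$$h(x,w)=\arg\max_{y\in\mathcal Y}w^{\mathsf T}\Phi(x,y).$$
When $\mathcal Y$ is a large combinatorial set, an approximate decoder $h'$ takes the place of this maximization. An *underestimate* decoder stays in $\mathcal Y$ and attains a fraction $\rho\le1$ of the best score. An *overestimate* decoder works in a relaxed space and exceeds the best score by a factor of at most $\rho\ge1$.

Wu et al. [2017] asked how $\rho$ affects the estimation error. Their Theorem 4 bounds the risk of $h'$ under a Gaussian posterior by an empirical margin loss plus
$$\frac{\|w\|^2}{m}+\sqrt{\frac{(1+\rho)^2\|w\|^2\ln\frac{2m\lambda}{\|w\|^2}+\ln\frac m\delta}{2(m-1)}}.\tag{1}$$
They take $\lambda$ to be the largest number of nonzero features of a single output. The statement fails with that definition (Proposition 9), because its union bound must cover every feature that some output of the input uses. We let $\lambda$ count all these features and compare with this corrected reading.

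In (1), the rate multiplies the whole complexity, so underestimation can reduce it by a factor of at most four. We show that the complexity has two parts, which respond to $\rho$ differently. Our main results are:

- For underestimation, the optimal complexity is $\|w\|^2(1+\rho^2\ln\lambda)$. The saving over exact inference can be of order $\ln\lambda$. On a ball of radius $B$, the threshold for learning with unboundedly many features is $\rho B=1$.
- For overestimation, the optimal complexity is $\|w\|^2(\rho^2+\ln\lambda)$. The two costs add, whereas (1) multiplies them.
- For a $\tau$-stable decoder that reads $T$ weights per run, the optimal complexity is $\tau^2\|w\|^2\ln(eT)$. This improves Theorem 6 of Wu et al.

Each bound has the form $\mathcal L+O(\sqrt{\mathcal L\kappa/m}+\kappa/m)$, where $\mathcal L$ is the empirical term and $\kappa$ is the complexity above.

Neither the Gaussian posterior nor the vector $w$ itself attains the bound for underestimation. We therefore give a procedure that turns any trained $w$ into a new weight vector. The decoder is unchanged, and for underestimation the procedure never calls exact inference.

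## 2 Related Work

Margin bounds for structured prediction go back to Collins [2001] and Taskar et al. [2003]. McAllester [2007] gave the PAC-Bayes argument behind (1), and Honorio and Jaakkola [2016] adapted it to randomly sampled outputs. Cortes et al. [2016] introduced factor graph complexity. Mustafa et al. [2021] reduced the dependence on the number of labels to a logarithm, and removed it in expectation for convex surrogates. None of these bounds contains an approximation rate.

For approximate inference, Kulesza and Pereira [2007] showed that a guarantee on scores need not lead to successful learning. Finley and Joachims [2008] distinguished the two kinds of decoders. The closest work to ours is Wu et al. [2017], from which we take the setting, the $\rho$-margin and the notion of stability. We know of no later improvement of their dependence on $\rho$, and of no lower bound for it.

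Sharp rates are better understood in classification. Larsen and Schalburg [2025] found the tight uniform margin bound for halfspaces, which contains logarithmic factors. Bounds without them hold for the realizable SVM [Hanneke and Kontorovich, 2026] and for an agnostic learner of binary VC classes [Mathiasen et al., 2026]. Li et al. [2026] obtain the multiclass rate up to logarithms.

Our proofs use several known ideas. Perceptron updates [Novikoff, 1962] were used to build covers by Zhang [2002]. Taking an update direction from an approximation algorithm appears in Kakade et al. [2009] and Huang et al. [2012]. Generating candidates with a realizable learner and then selecting among them appears in Littlestone [1989], Ben-David et al. [2009] and Hopkins et al. [2022]. We combine the candidates by chaining with weighted union bounds, as in Audibert and Bousquet [2007]. The testing argument in our lower bounds follows Devroye and Lugosi [1995], and Proposition 9 adapts the Cantor class of Daniely and Shalev-Shwartz [2014].

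## 3 Learning Error Analyses

Let $\mathcal Y\subseteq\bar{\mathcal Y}$ be finite sets, $\Phi:\mathcal X\times\bar{\mathcal Y}\to\mathbf R^d$ a feature map, and $l:\mathcal Y\times\bar{\mathcal Y}\to[0,1]$ a loss. A decoder is any map $h':\mathcal X\times\mathbf R^d\to\bar{\mathcal Y}$. The sample $S=\{(x_i,y_i)\}_{i=1}^m$ is i.i.d. from $\mathcal D$. All maps are assumed measurable. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\mathrm I(\cdot)$ for an indicator, and $C,c_0$ for positive universal constants. Put
$$s_u(x,y)=u^{\mathsf T}\Phi(x,y),\qquad s_u^*(x)=\max_{y\in\mathcal Y}s_u(x,y),\qquad M(x)=\max_{y\in\bar{\mathcal Y}}\|\Phi(x,y)\|_1 .$$
Coordinate $j$ is *active* on $x$ if $\Phi_j(x,y)\ne0$ for some $y\in\mathcal Y$. Let $\lambda(x)$ be the number of active coordinates, assumed to be at least one.

Fix a rate function $\rho(x)>0$ before the sample is drawn, and set $\rho^-=\min(\rho,1)$ and $\rho^+=\max(\rho,1)$.

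**Definition 1.** The decoder $h'$ is a *$\rho$-approximation on $x$* if, for all $u\in\mathbf R^d$,
$$\rho^-(x)\,s_u^*(x)\le s_u(x,h'(x,u))\le\rho^+(x)\,s^*_u(x).$$
We consider two cases: *underestimation*, where $\rho\le1$ and $\bar{\mathcal Y}=\mathcal Y$, and *overestimation*, where $\rho\ge1$.

This is the hypothesis of Theorem 4 of Wu et al., with $\rho_i=\rho(x_i)$. They allow any positive rate in both cases, but a guarantee for all $u$ forces the ranges above.

**Definition 2.** For a fixed margin function $\gamma(x)>0$, the *band* of $w$ at $x$ is
$$\{y\in\bar{\mathcal Y}:\ \rho^-(x)s_w^*(x)-\gamma(x)\le s_w(x,y)\le\rho^+(x)s_w^*(x)+\gamma(x)\}.$$
The *band loss* of $w$ on $(x_i,y_i)$ is the maximum of $l(y_i,y)$ over the band at $x_i$. Its average over $S$ is $\mathcal L_\gamma(w,S)$, and we write $\mathcal L=\mathcal L_M$.

For underestimation, $\mathcal L$ is exactly the empirical term of Wu et al. For overestimation they impose only the upper inequality, so $\mathcal L$ is at most their term.

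The risk of a distribution $Q$ over weight vectors is
$$L(Q,\mathcal D,h')=\mathbf E_{u\sim Q}\,\mathbf E_{(x,y)\sim\mathcal D}\;l(y,h'(x,u)).$$

### 3.1 Estimation Error

The posteriors $Q$ below depend on $w$ and $S$, but not on $\mathcal D$ or $\delta$. They are constructed in Section 4. The theorems are proved in the supplementary material.

**Theorem 3.** *Assume that $h'$ is a $\rho$-approximation on the training inputs. For any $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w$ satisfies*
$$L(Q,\mathcal D,h')\le\mathcal L(w,S)+C\sqrt{\mathcal L(w,S)\,\frac{\kappa+\ln(e/\delta)}m}+C\,\frac{\kappa+\ln(e/\delta)}m,\tag{2}$$
*where*
$$\kappa=\|w\|^2\max_i\Big(\rho^+(x_i)^2+\rho^-(x_i)^2\ln\lambda(x_i)\Big).$$
*On the same event, the risk of a single draw $u\sim Q$ is at most the right side of (2) with $Q$-probability at least $1-\delta$.*

Up to constants, (2) is never worse than (1) in the nontrivial range. It is better by an unbounded factor when $\lambda$ is large and $\rho$ is far from 1, and also when $\mathcal L$ is small or $m/\|w\|^2$ is large.

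To see why there are two terms, suppose an underestimate decoder is run with $u$ in place of $w$. Its output lies in the band of $w$ if two conditions hold. First, $u$ must not overrate the output that the decoder returns. This concerns one known vector, so no logarithm arises. Second, $u$ must not underrate the optimum of $w$. That output is unknown, which costs $\ln\lambda$, but the error in its score is multiplied by $\rho$. For overestimation, $\rho$ multiplies the error at the optimum of $u$. That output is determined by $u$, so $\rho^2$ appears without the logarithm.

The same separation holds for dense features and any margin. For a standard Gaussian vector $g$, define
$$R(x)=\max_{y\in\bar{\mathcal Y}}\|\Phi(x,y)\|,\qquad W(x)=\mathbf E_g\max\{0,s_g^*(x)\}.$$

**Theorem 4.** *Theorem 3 holds with $\mathcal L_\gamma$ in place of $\mathcal L$ and with*
$$\kappa=\|w\|^2\max_i\frac{\rho^+(x_i)^2R(x_i)^2+\rho^-(x_i)^2W(x_i)^2}{\gamma(x_i)^2}.$$

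When $\rho(x)<1$, Definition 1 forces $s_u^*(x)\ge0$ for all $u$. Hence $\rho(x)W(x)\le\mathbf E_g\,s_g(x,h'(x,g))$. The second term is thus controlled by the score that the approximate decoder itself attains on pure noise.

Below a threshold, the second term is not needed.

**Theorem 5.** *Fix a constant rate $\rho<1$ and a radius $B$.*

*(a) If $\rho B<1$, Theorem 3 holds for all $\|w\|\le B$ with $\kappa=\|w\|^2/(1-\rho B)^2$.*

*(b) If $\rho B>1$, then for every $m\ge2$ there are a feature map, a loss and a $\rho$-approximation $h'$ with the following property. For every rule $S\mapsto Q$, there are $\mathcal D$ and $\|w\|\le B$ such that $\mathcal L(w,S)=0$ almost surely and $\mathbf E_SL(Q,\mathcal D,h')\ge1/16$.*

Definition 1 asks for a guarantee at every weight vector. Following Wu et al., we can instead assume stability at the trained vector.

**Definition 6.** Let $w\neq0$ and $y^0=h'(x,w)$. The decoder is *$\tau$-stable at $w$ on $x$* if, for all $u$,
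$$|s_u(x,h'(x,u))-s_w(x,y^0)|\le\tau\,|s_w(x,y^0)|\,\frac{\|u-w\|_\infty}{\|w\|_\infty}.$$
It *reads $T$ weights* if for each $(x,u)$ there is a set $\mathcal R(x,u)$ of at most $T$ coordinates such that $h'(x,u')=h'(x,u)$ whenever $u'$ agrees with $u$ on $\mathcal R(x,u)$.

The set $\mathcal R(x,u)$ may depend on $u$. A search procedure is therefore charged only for the weights it consults in one run. Define $\mathcal L^{\rm st}$ like $\mathcal L$, using the band
$$\{y\in\bar{\mathcal Y}:|s_w(x,y)-s_w(x,h'(x,w))|\le M(x)\}.$$

**Theorem 7.** *Fix $\tau\ge1$ and let $h'$ read $T\ge1$ weights. With probability at least $1-\delta$, the conclusions of Theorem 3 hold for every $w$ at which $h'$ is $\tau$-stable on the training inputs, with $\mathcal L^{\rm st}$ in place of $\mathcal L$ and $\kappa=\tau^2\|w\|^2\ln(eT)$.*

No approximation guarantee is assumed here. If $h'$ has rate $\rho_i$ on $x_i$ at the single vector $w$, then $\mathcal L^{\rm st}$ is at most the empirical term of Wu et al. Their Theorem 6 has complexity $(1+2\rho+\tau)^2\|w\|^2\ln(2m\lambda/\|w\|^2)$, and a decoder that consults only active weights has $T\le\max_x\lambda(x)$.

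### 3.2 Lower Bounds

A *learner* is any map from samples to distributions over $\mathbf R^d$, with no restriction on norms or running time. A *problem* consists of the spaces, features, loss and decoder.

**Theorem 8.** *Consider either of the following settings.*

*(a) Let $\rho>0$, $\lambda\ge2$, $B\ge8/\rho^-$ and $\kappa=B^2\big((\rho^+)^2+(\rho^-)^2\ln\lambda\big)$. The decoder must be a $\rho$-approximation on every input, and $\lambda(x)\le\lambda$.*

*(b) Let $\tau\ge1$, $T\ge3$, $B\ge8$ and $\kappa=\tau^2B^2\ln T$. The decoder must read $T$ weights and be $\tau$-stable on every input at the vector $w$ below, and $\mathcal L$ stands for $\mathcal L^{\rm st}$.*

*In each setting there is a problem with the following property. For all $m\ge\kappa$, all $L_0\in[0,1]$ and every learner, there are $\mathcal D$ and $\|w\|\le B$ with $L_w:=\mathbf E_S\mathcal L(w,S)\le L_0$ and*
$$\mathbf E_SL(Q,\mathcal D,h')\ge L_w+c_0\Big(\sqrt{L_0\kappa/m}+\kappa/m\Big).$$
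*For $e^{-m}\le\delta\le1/8$, there are also $\mathcal D$ and $\|w\|\le B$ with $L_w\le L_0$ such that, with probability at least $\delta$,*
$$L(Q,\mathcal D,h')\ge L_w+c_0\Big(\sqrt{L_0\ln(1/\delta)/m}+\ln(1/\delta)/m\Big).$$

Applying Theorem 3 or 7 to an admissible $w$ of least empirical loss in the ball gives a learner that matches these bounds. No choice of posterior can therefore improve either theorem by more than a constant in these ranges. These are worst-case statements about the estimation term. The band, and with it the empirical term, grows as $\rho$ moves away from 1.

The next example shows why we change the posterior.

**Proposition 9.** *For every $m$ and $\rho\in(0,1]$, there are a problem with a $\rho$-approximation and a distribution $\mathcal D$ with the following properties. Every output has at most two nonzero features, and $\ln\lambda(x)\le2m$. For every sample, some $w$ has $\|w\|^2=45$ and $\mathcal L(w,S)=0$, while $w$ itself and every posterior $N(\alpha w,I)$ with $\alpha\ge0$ have risk at least $1/4$.*

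*Proof.* Let $x$ be uniform on $\mathcal X=\{1,\dots,2m\}$. The outputs are a symbol $\circ$ and all subsets $A\subseteq\mathcal X$. The label is always $\circ$, and the loss is zero-one. Set
$$\Phi(x,\circ)=0,\qquad\Phi(x,A)=-e_0+\mathrm I(x\in A)\,e_A .$$
Then $M=2$ and $\lambda(x)=2^{2m-1}+1$. Since $s_u^*\ge0$, exact inference is a $\rho$-approximation.

Let $A$ be the set of unseen inputs, which has probability at least $1/2$, and let $w=3e_0+6e_A$. On a training input, $\circ$ has score $0$ and every other output has score $-3$. Thus $\mathcal L(w,S)=0$. Any $u$ with $u_A>u_0$ errs on all of $A$. This inequality holds for $w$, and it holds with probability at least $1/2$ under $N(\alpha w,I)$. ∎

For large $m$, this contradicts (1) when $\lambda$ is the sparsity of a single output. With $\rho=m^{-1/2}$, Theorem 3 gives risk $O(\ln(e/\delta)/m)$ on the same problem, starting from the same $w$.

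## 4 Training with the New Posterior

The posterior is sampled by a perceptron that starts at zero and moves toward $w$. It compares itself with $w$ only along a few directions.

**Definition 10.** A *probe system* assigns to each pair $(x,u)$ a finite list of vectors $\phi_1(x,u),\phi_2(x,u),\dots$. It is fixed before the sample is drawn. Given $w$, we say that $u$ *passes* at $x$ if $(u-w)^{\mathsf T}\phi_t(x,u)\le1$ for all $t$, and *fails* otherwise.

For $z=(x,y)$, write $f_u(z)=l(y,h'(x,u))$. Given $S$ and $w$, define
$$F_i=\sup\{f_u(z_i):u\text{ passes at }x_i\},\qquad\hat F=\frac1m\sum_iF_i,$$
$$\kappa=\max\Big\{1,\ \|w\|^2\sup_{i,u,t}\|\phi_t(x_i,u)\|^2\ln(et)\Big\},\qquad r(u)=\frac1m\sum_if_u(z_i)\,\mathrm I(u\text{ fails at }x_i).$$
A long probe is cheap if it comes early in the list, and a long list is cheap if its probes are short. This is how the two parts of the complexity stay separate. Put $\eta_j=2^j\cdot4\kappa/m$ for $j\ge0$.

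**Algorithm 1** (one draw from $Q$).

1. Draw $I_1,\dots,I_{\lfloor m/2\rfloor}$ uniformly from $\{1,\dots,m\}$ and $U_1,\dots,U_{\lfloor m/2\rfloor}$ uniformly from $[0,1]$, all independently. Let $V$ be the set of indices never drawn. Set $u=0$.
2. For $n=1,\dots,\lfloor m/2\rfloor$, and as long as $r(u)>\eta_0$, do the following. If $U_n<f_u(z_{I_n})$ and $u$ fails at $x_{I_n}$, take the first violated probe $\phi$ and set $u\leftarrow u-\phi/\|\phi\|^2$.
3. If $r(u)>\eta_0$, discard this attempt and return to step 1.
4. For $j\ge0$, let $v_j$ be the first iterate, counting the initial zero, with $r(v_j)\le\eta_j$.
5. Return the $v_j$ of least average loss on $V$, taking the least $j$ in a tie.

**Theorem 11.** *Fix any decoder and probe system. With probability at least $1-\delta$, for every $w$ with $\kappa<\infty$, the output distribution of Algorithm 1 satisfies both conclusions of Theorem 3 with $\hat F$ in place of $\mathcal L(w,S)$ and with this $\kappa$. Each attempt succeeds with probability at least $1/2$.*

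The algorithm evaluates neither $\hat F$ nor the band loss. For underestimation in Theorem 3, the probes are $2\Phi(x,h'(x,u))/M(x)$ followed by $\pm2\rho(x)e_j$ for the active $j$. An attempt then makes at most $4\|w\|^2$ updates and $m(4\|w\|^2+1)$ calls to $h'$.

For overestimation, one probe needs exact inference on the training inputs. This can be avoided at the price of $\kappa=\|w\|^2\max_i\rho(x_i)^2\ln(e\lambda(x_i))$; see Section A.2.

## 5 Conclusion

We found the worst-case estimation error of approximate inference up to universal constants. Underestimation discounts the term $\ln\lambda$ by $\rho^2$ and removes it when $\rho B<1$. Overestimation adds $\rho^2$ to it. Under stability, the rate plays no role. We have not optimized the constants or run experiments. Two questions remain open: the boundary case $\rho B=1$, and whether the additive bound for overestimation can be attained efficiently with the relaxed decoder alone.

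# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 11

We use two standard inequalities [Boucheron et al., 2013]. Let $\bar X$ be the mean of $n$ independent copies of $X$. Each of the following holds with probability at least $1-e^{-t}$:

- If $|X-\mathbf EX|\le b$, then $\bar X-\mathbf EX\le\sqrt{2\,\mathrm{Var}(X)\,t/n}+bt/(3n)$.
- If $X\in[0,1]$, then $\mathbf EX-\bar X\le\sqrt{2\,\mathbf EX\,t/n}$.

The first also holds for sampling without replacement [Hoeffding, 1963, Theorem 4].

Write $P$, $P_S$ and $P_V$ for averages over $\mathcal D$, $S$ and $V$. We regard $F$ as the function $i\mapsto F_i$. Since $|V|\ge m/2$, we have $P_V\le2P_S$ on nonnegative functions.

**Termination.** If $(u-w)^{\mathsf T}\phi>1$, then
$$\big\|u-\phi/\|\phi\|^2-w\big\|^2\le\|u-w\|^2-1/\|\phi\|^2 .$$
The numbers $1/\|\phi\|^2$ therefore sum to at most $\|w\|^2$ over all updates. If update $k$ uses the probe in position $t_k$, the definition of $\kappa$ gives
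$$\sum_k\ln(et_k)\le\kappa.\tag{3}$$
In particular there are at most $\kappa$ updates.

Extend $\omega=(I_n,U_n)_n$ to an infinite i.i.d. sequence, keeping $V$ as defined by the first $\lfloor m/2\rfloor$ terms. Run step 2 until $r(u)\le\eta_0$. Given $S$ and the past, each position causes an update with probability $r(u)>\eta_0$. The expected number of positions used is thus at most $\kappa/\eta_0=m/4$. By Markov's inequality, the event $\mathcal E$ that at most $m/2$ positions are used has probability at least $1/2$. This is the event that the attempt succeeds, so $Q$ is the law of its output conditioned on $\mathcal E$.

**Codes.** Call position $n$ *flagged* if $U_n<f_u(z_{I_n})$ for the current $u$. A *code* is a finite, possibly empty, sequence $\nu=((G_k,t_k))_k$ of pairs of positive integers. It defines a vector $u_\nu$ as follows. Start from $u=0$ and scan the first $\lfloor m/2\rfloor$ positions. Perform update $k$ at the $G_k$-th flagged position after the previous update, using the probe in position $t_k$. If some instruction cannot be carried out, set $u_\nu=0$.

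The vector $u_\nu$ depends only on $\nu$, $\omega$ and the examples outside $V$. It does not depend on $w$. Put $f_\nu=f_{u_\nu}$ and
$$\ell(\nu)=2\sum_k\ln(2G_kt_k).$$
Add one extra symbol with $f_\nu=0$ and $\ell(\nu)=0$. Since $\sum_{G,t\ge1}(2Gt)^{-2}<3/4$, we have $\sum_\nu e^{-\ell(\nu)}\le5$.

Let $\ell_j$ be the length of the code recording the updates that lead to $v_j$. On $\mathcal E$, this code defines $v_j$. The lengths $\ell_j$ are nonincreasing in $j$. Let $J\ge0$ be the least integer with $\eta_J\ge\hat F$.

We first finish the proof using the following claim, and then establish the claim.

**Claim 1.** *With probability at least $1-\delta$ over $S$, for every $w$ with $\kappa<\infty$ there is a random variable $\Xi=\Xi(\omega)\ge0$ with $\mathbf E_\omega e^{\Xi/4}\le22/\delta$ such that:*

*(i) for all $\nu,\nu'$, with $g=f_\nu-f_{\nu'}$ and $t=\ell(\nu)+\ell(\nu')+\Xi$,*
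$$Pg-P_Vg\le2\sqrt{P_V|g|\cdot t/|V|}+3t/|V|;$$

*(ii) $\ell_j\le6\kappa(1+J-j)+\Xi$ for $0\le j\le J$;*

*(iii) $P_VF\le\hat F+2\sqrt{\hat F\,\Xi/m}+\Xi/m$.*

Fix such an $S$, a vector $w$, and $\omega\in\mathcal E$. Put $g_j=f_{v_j}$, $\Delta g=Pg-P_Vg$, and
$$a=\frac{\kappa+\Xi}m,\qquad b_j=\frac{\kappa(1+J-j)+\Xi}m\quad(0\le j\le J).$$
Suppose $g$ is one of $g_j,g_{j+1},\dots$ or a difference of two of them. By (ii), part (i) applies with $t/|V|\le24b_j$, so
$$\Delta g\le10\sqrt{b_j\,P_V|g|}+72b_j.\tag{4}$$

**Distances between candidates.** Let $k$ be the returned index and $\zeta=(P_VF-P_Vg_k)_+$. Wherever $v_j$ passes, we have $g_j\le F$. Therefore
$$P_V(g_j-F)_+\le2r(v_j)\le2\eta_j .$$
Since $k$ minimizes $P_Vg_j$, every $j$ satisfies
$$P_V|g_j-F|=2P_V(g_j-F)_++P_VF-P_Vg_j\le4\eta_j+\zeta.\tag{5}$$
Comparing $g_k$ with $g_0$ also gives
$$P_Vg_k+\zeta=\max\{P_VF,P_Vg_k\}\le P_VF+2\eta_0.\tag{6}$$

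**Chaining.** Let $p\ge k$ be the least integer such that $p\ge J$ or $\eta_p\ge\zeta+a$, and let $q=\max(p,J)$. Then
$$g_k=g_q+\sum_{p\le j<J}(g_j-g_{j+1})+(g_k-g_p).$$

For the first term, either $q=J$ or $q=k$. Hence $P_Vg_q\le P_Vg_J\le2\hat F+2\eta_J\le4\eta_J$. Since $b_J=a$, (4) gives
$$\Delta g_q\le20\sqrt{a\eta_J}+72a.$$

For a term of the sum, we have $\eta_j\ge\zeta+a$. By (5), $P_V|g_j-g_{j+1}|\le14\eta_j$. Using $b_j\le(1+J-j)a$ and $a\le\eta_j$ in (4), we get
$$\Delta(g_j-g_{j+1})\le110(1+J-j)\sqrt{a\eta_j}.$$
As $\eta_j=2^{j-J}\eta_J$, these terms sum to at most $C\sqrt{a\eta_J}$.

The last term vanishes unless $p>k$. In that case $\eta_{p-1}<\zeta+a$, and (5) gives $P_V|g_k-g_p|\le12\eta_{p-1}+2\zeta\le14(\zeta+a)$. By (4) and the AM–GM inequality,
$$\Delta(g_k-g_p)\le10\sqrt{14(\zeta+a)b_0}+72b_0\le\zeta+a+422b_0.$$
Here $b_0=a+J\eta_0/4\le a+\sqrt{\eta_0\eta_J}\le a+2\sqrt{a\eta_J}$, because $J/4\le2^{J/2}$ and $\eta_0\le4a$.

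Adding the three parts yields $\Delta g_k\le\zeta+C(\sqrt{a\eta_J}+a)$. Now use (6), (iii) and $\eta_J\le2\hat F+4a$ to obtain
$$Pg_k\le\hat F+C\Big(\sqrt{\hat F(\kappa+\Xi)/m}+(\kappa+\Xi)/m\Big).\tag{7}$$

Since $\mathcal E$ has probability at least $1/2$, we have $\mathbf E[e^{\Xi/4}\mid\mathcal E]\le44/\delta$. Jensen's inequality gives $\mathbf E[\Xi\mid\mathcal E]\le4\ln(44/\delta)$. The right side of (7) is concave and increasing in $\Xi$, so averaging proves (2). Markov's inequality gives $\Pr[\Xi>4\ln(44/\delta^2)\mid\mathcal E]\le\delta$, which proves the statement about a single draw.

**Proof of Claim 1.** Let $\Xi_1,\Xi_2,\Xi_3$ be the least nonnegative values of $\Xi$ for which (i), (ii) and (iii) hold, respectively. Take $\Xi$ to be their maximum.

For (i), condition on $\omega$ and the examples outside $V$. All the functions $f_\nu$ are then fixed, and the $n=|V|$ remaining examples are i.i.d. from $\mathcal D$. For a fixed $g$ with values in $[-1,1]$, with probability at least $1-2e^{-t}$,
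$$Pg-P_Vg\le\sqrt{2P|g|\,t/n}+\frac{2t}{3n}\qquad\text{and}\qquad P|g|\le P_V|g|+\sqrt{2P|g|\,t/n}.$$
The second inequality implies $P|g|\le2P_V|g|+2t/n$. Substituting this into the first gives the inequality in (i).

A union bound over pairs of codes shows $\Pr_{S,\omega}[\Xi_1>\xi]\le50e^{-\xi}$, so $\mathbf E_{S,\omega}e^{\Xi_1/4}\le18$. With probability at least $1-\delta$ over $S$, we therefore have $\mathbf E_\omega e^{\Xi_1/4}\le18/\delta$. This event does not involve $w$.

For (ii), fix any $S$ and $w$, and put $i=1+J-j$. Consider an update made before $v_j$ is reached, from an iterate $u$. Then $r(u)>\eta_j$. Given the history up to the previous update, the count $G$ of this update is geometric with mean
$$\frac{P_Sf_u}{r(u)}\le\frac{\hat F+r(u)}{r(u)}\le1+2^{J-j}\le2^i.$$
Let $\Pi_j$ be the product of these counts. It has at most $\kappa$ factors, so successive conditioning gives $\mathbf E\,\Pi_j\le2^{i\kappa}$. By (3), $\ell_j\le2\kappa+2\ln\Pi_j$. Hence
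$$\Pr[\ell_j>6\kappa i+\xi]\le\Pr[\ln\Pi_j>2\kappa i+\xi/2]\le(2/e^2)^{i\kappa}e^{-\xi/2}\le3^{-i}e^{-\xi/2}.$$
Summing over $i\ge1$ gives $\Pr_\omega[\Xi_2>\xi]\le e^{-\xi/2}$, and so $\mathbf E_\omega e^{\Xi_2/4}\le2$.

For (iii), again fix $S$ and $w$. Given its size, $V$ is a uniformly random subset. The values $F_i\in[0,1]$ have variance at most $\hat F$. Bernstein's inequality without replacement gives $\Pr_\omega[\Xi_3>\xi]\le e^{-\xi}$, and so $\mathbf E_\omega e^{\Xi_3/4}\le2$.

Together, $\mathbf E_\omega e^{\Xi/4}\le18/\delta+4\le22/\delta$. ∎

### A.2 Proofs of Theorems 3 and 4

We suppress $x$ from the notation. For each input, choose a finite list $\psi_1,\psi_2,\dots$ with
$$\Phi(\mathcal Y)\subseteq\mathrm{conv}\{0,\psi_1,\psi_2,\dots\},$$
and put $\Gamma=\max_k\|\psi_k\|^2\ln(ek)$. Let $\hat y=h'(x,u)$ and $y_u=h(x,u)$. Use the probes
$$\phi_1=\frac{2\Phi(\hat y)}\gamma,\qquad\phi_2=-\frac{2\Phi(\hat y)}\gamma,\qquad\phi_3=\frac{2\rho^+\Phi(y_u)}\gamma,\qquad\phi_{3+k}=-\frac{2\rho^-\psi_k}\gamma .$$
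For underestimation, omit $\phi_2$ and $\phi_3$.

Suppose that $u$ passes at a training input. Then $\rho^-(w-u)^{\mathsf T}\psi_k\le\gamma/2$ for all $k$. By convexity, the same inequality holds for $\Phi(y_w)$, so $\rho^-s_u^*\ge\rho^-s_w^*-\gamma/2$. Using $\phi_1$ and Definition 1,
$$s_w(\hat y)\ge s_u(\hat y)-\frac\gamma2\ge\rho^-s_u^*-\frac\gamma2\ge\rho^-s_w^*-\gamma.$$

For underestimation, $s_w(\hat y)\le s_w^*$ because $\hat y\in\mathcal Y$. For overestimation, $\phi_2$, Definition 1 and $\phi_3$ give in turn
$$s_w(\hat y)\le s_u(\hat y)+\frac\gamma2\le\rho^+s_u(y_u)+\frac\gamma2\le\rho^+s_w(y_u)+\gamma\le\rho^+s_w^*+\gamma.$$
Thus $\hat y$ lies in the band of $w$, and $\hat F\le\mathcal L_\gamma(w,S)$.

Since $\ln(e(3+k))\le3\ln(ek)$, we have
$$\sup_{u,t}\|\phi_t\|^2\ln(et)\le12\,\frac{(\rho^+)^2R^2+(\rho^-)^2\Gamma}{\gamma^2}.$$
It remains to choose the list and apply Theorem 11.

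For Theorem 3, take $\gamma=M$ and the $2\lambda$ vectors $\pm Me_j$ with $j$ active. Then $R\le M$ and $\Gamma=M^2\ln(2e\lambda)$. The constant $\ln(2e)$ is absorbed because $\rho^-\le\rho^+$.

For Theorem 4, we use the convex hull form of the majorizing measure theorem [Talagrand, 2014, Section 2.4]. It states that every finite set $K\subset\mathbf R^d$ containing $0$ lies in $\mathrm{conv}\{0,\psi_1,\psi_2,\dots\}$ for some vectors satisfying
$$\|\psi_k\|\sqrt{\ln(k+1)}\le C\,\mathbf E_g\max_{v\in K}g^{\mathsf T}v.$$
Finitely many vectors suffice because $K$ is finite. Taking $K=\Phi(\mathcal Y)\cup\{0\}$ gives $\Gamma\le CW^2$. ∎

*Remark.* For overestimation with $\gamma=M$, we may replace all probes after $\phi_2$ by $\pm2\rho e_j$ with $j$ active. Passing then implies $\rho|s_u^*-s_w^*|\le M/2$, which again gives both band inequalities. This is the variant without exact inference mentioned in Section 4.

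### A.3 Proof of Theorem 5

(a) Use the single probe $\Phi(\hat y)/((1-\rho B)M)$, whose norm is at most $1/(1-\rho B)$. Since $\rho<1$, Definition 1 forces $s_u^*\ge0$, and hence $s_u(\hat y)\ge0$. Also $s_w^*\le BM$. If $u$ passes, then
$$s_w(\hat y)\ge-(1-\rho B)M\ge\rho s_w^*-M.$$
So $\hat F\le\mathcal L(w,S)$, and Theorem 11 applies.

(b) Use Problem II of Section A.5 with $K=1$, $n=m$ and $w_\sigma=Be_{1,\sigma_1}$. The lower end of the band is $\rho B-1>0$, so the band contains only $\sigma_1$. The problem therefore encodes $m$ bits. The noiseless case of Claim 2 gives expected risk at least $(m-1)/(8m)\ge1/16$, with $\mathcal L(w_\sigma,S)=0$. ∎

### A.4 Proof of Theorem 7

Use the probes $\pm2\tau e_j$ for $j\in\mathcal R(x,u)$. They satisfy $\|\phi_t\|^2\ln(et)\le4\tau^2\ln(2eT)$.

Suppose that $u$ passes at a training input. Let $u'$ agree with $u$ on $\mathcal R(x,u)$ and with $w$ elsewhere. Then $\hat y=h'(x,u)=h'(x,u')$ and $\|u'-w\|_\infty\le1/(2\tau)$.

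Put $y^0=h'(x,w)$. Since $|s_w(y^0)|\le\|w\|_\infty M$, stability gives $|s_{u'}(\hat y)-s_w(y^0)|\le M/2$. Hölder's inequality gives $|s_{u'}(\hat y)-s_w(\hat y)|\le M/(2\tau)\le M/2$. Hence $|s_w(\hat y)-s_w(y^0)|\le M$, so $\hat F\le\mathcal L^{\rm st}(w,S)$. Theorem 11 completes the proof. ∎

### A.5 Proof of Theorem 8

Say that a problem *encodes $N$ bits* if there are distinct examples $z_{a,c}$, for $1\le a\le N$ and $c=\pm1$, with two properties:

- **(P1)** $f_u(z_{a,+})+f_u(z_{a,-})\ge1$ for all $a$ and all $u\in\mathbf R^d$.
- **(P2)** For each $\sigma\in\{\pm1\}^N$, some $w_\sigma$ with $\|w_\sigma\|\le B$ has band loss zero on every $z_{a,\sigma_a}$.

**Claim 2.** *If a problem encodes $N$ bits and $2\le N\le m$, then both conclusions of Theorem 8 hold with $N$ in place of $\kappa$ and with $w$ among the $w_\sigma$.*

We construct four problems and then prove the claim. Exact decoders break ties by a fixed order.

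**Problem I.** Let $N=\lfloor B^2/4\rfloor$. The inputs are $1,\dots,N$, the outputs are $\pm1$, and $\Phi(a,c)=ce_a$. Use zero-one loss and exact inference. Since $s_u^*\ge0$, the decoder is a $\rho$-approximation for every $\rho$.

The examples $z_{a,c}=(a,c)$ satisfy (P1). With $w_\sigma=2\sigma$, the wrong output has score $-2$, which is below the band. This gives (P2).

**Problem II.** Let $n=\lfloor\log_2\lambda\rfloor$, $K=\lfloor(\rho^-B)^2/4\rfloor$ and $N=Kn$. The inputs are $b=1,\dots,K$. There are two kinds of outputs:

- strings $j\in\{\pm1\}^n$, with $\Phi(b,j)=e_{b,j}$;
- pairs $(i,c)$ with $1\le i\le n$ and $c=\pm1$, whose feature vector is zero.

Set $l((i,c),j)=\mathrm I(j_i\ne c)$, and use zero-one loss in all other cases. Use exact inference, which again is a $\rho$-approximation for every $\rho$. Here $M=1$ and $\lambda(b)=2^n\le\lambda$.

Let $z_{(b,i),c}=(b,(i,c))$. Every output has loss one against at least one of $(i,+)$ and $(i,-)$, so (P1) holds. View $\sigma$ as $K$ strings $\sigma_b$, and put $w_\sigma=(2/\rho^-)\sum_be_{b,\sigma_b}$. The lower end of the band is $1$, so the band at $b$ is $\{\sigma_b\}$. This gives (P2).

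**Problem III.** Let $\rho\ge2$ and $N=\lfloor(\rho-1)^2(B^2-16)/16\rfloor$. The inputs are pairs $(a,c)$ with $1\le a\le N$ and $c=\pm1$. On input $(a,c)$, put
$$\theta=\frac{e_0}{\rho-1}-ce_a .$$
The set $\mathcal Y$ has two good outputs, with features $0$ and $\theta$, and one bad output, with features $\theta-e_0$. The relaxation adds one bad output, with features $\theta+e_0$. The label is always the first good output. Good outputs have loss zero and bad outputs have loss one. Here $\lambda(x)=2$ and $M\le3$.

The decoder returns a bad output with score in $[s_u^*,\rho s_u^*]$ if one exists, and an exact maximizer otherwise. Since $s_u^*\ge0$, it is a $\rho$-approximation. Let $z_{a,c}$ be the example with input $(a,c)$.

For (P1), choose $c$ with $cu_a\le0$, so that $u^{\mathsf T}\theta\ge u_0/(\rho-1)$. If $u_0\ge0$, then $s_u^*=u^{\mathsf T}\theta$ and $u^{\mathsf T}(\theta+e_0)\in[s_u^*,\rho s_u^*]$. If $u_0<0$, then $u^{\mathsf T}(\theta-e_0)\ge\max\{0,u^{\mathsf T}\theta\}$, so this score equals $s_u^*$. In both cases the decoder returns a bad output.

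For (P2), take $w_\sigma=4e_0+\frac4{\rho-1}\sum_a\sigma_ae_a$, which has norm at most $B$. On input $(a,\sigma_a)$, the good outputs have score $0=s^*_{w_\sigma}$. The bad outputs have scores $-4$ and $4$, which lie outside the band.

**Problem IV.** Let $\tau\ge8$, $n=\lfloor\log_2(T-1)\rfloor$, $K=\lfloor\tau^2(B^2-1)/64\rfloor$ and $N=Kn$. The inputs are pairs $(b,i)$ with $1\le b\le K$ and $1\le i\le n$. The outputs are $c=\pm1$, with features $ce_0$ and zero-one loss. The decoder finds the string $j\in\{\pm1\}^n$ that maximizes $u_{b,j}$, breaking ties by a fixed order, and returns $j_i$. It reads $T$ weights, and the examples $((b,i),c)$ satisfy (P1).

Take $w_\sigma=e_0+(8/\tau)\sum_be_{b,\sigma_b}$. The decoder returns $\sigma_{b,i}$, and the other output differs from it in score by $2>M=1$. This gives (P2) for $\mathcal L^{\rm st}$.

For stability, note that $\|w_\sigma\|_\infty=1$ and that the returned score has absolute value $1$. Let $\varepsilon=\|u-w_\sigma\|_\infty$. If $\varepsilon<4/\tau$, the output is unchanged and its score moves by at most $\varepsilon$. Otherwise the score moves by at most $2+\varepsilon\le\tau\varepsilon$.

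**Choice of problem.** In setting (a), Problem II encodes a number of bits of order $(\rho^-B)^2\ln\lambda$. Problem I (if $\rho<2$) or Problem III (if $\rho\ge2$) encodes a number of order $(\rho^+B)^2$. Take the problem with the larger $N$.

In setting (b), use Problem IV if $\tau\ge8$. If $\tau<8$, use Problem II with $\rho=1$ and $\lambda=T$. Its decoder reads $T$ weights. It is $1$-stable at $w_\sigma$, since $|s_u^*-s_{w_\sigma}^*|\le\|u-w_\sigma\|_\infty$ and $s^*_{w_\sigma}=\|w_\sigma\|_\infty=2$. Its band for $\mathcal L^{\rm st}$ is again $\{\sigma_b\}$.

In every case $N\ge2$ and $c_0\kappa\le N\le\kappa$, so Claim 2 gives the theorem.

**Proof of Claim 2.** Let $N'=N-1$. Fix $\sigma_N=+1$ and choose the other signs uniformly at random. In each distribution below, all unassigned probability goes to $z_{N,+}$. Write $\bar f_{a,c}=\mathbf E_{u\sim Q}f_u(z_{a,c})$, so that $\bar f_{a,+}+\bar f_{a,-}\ge1$.

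*Noiseless case.* Give $z_{a,\sigma_a}$ probability $1/(2m)$ for each $a\le N'$. Then $L_{w_\sigma}=0$. Index $a$ is absent from the sample with probability at least $1/2$. On that event $\sigma_a$ is independent of $Q$, so $\bar f_{a,\sigma_a}$ has mean at least $1/2$. The expected risk is therefore at least $N'/(8m)$. This suffices when $L_0m<N'$.

*Noisy case.* Suppose that $L_0m\ge N'$, and put $\beta=\frac14\sqrt{N'/(L_0m)}$. For $a\le N'$, give $z_{a,c}$ probability
$$\frac{L_0}{N'}\cdot\frac{1+c\sigma_a\beta}2 .$$
By (P2), $L_{w_\sigma}\le L_0(1-\beta)/2$. By (P1),
$$L(Q,\mathcal D,h')\ge\frac{L_0(1-\beta)}2+\frac{L_0\beta}{N'}\sum_{a\le N'}\bar f_{a,\sigma_a}.\tag{8}$$
Two sample laws that differ only in $\sigma_a$ have KL divergence
$$\frac{mL_0}{N'}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{4mL_0\beta^2}{N'}=\frac14,$$
where the inequality holds for every $\beta\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbf E\bar f_{a,\sigma_a}\ge1/4$, and (8) gives an expected excess of at least $\frac1{16}\sqrt{L_0N'/m}$. In this case $\sqrt{L_0N'/m}\ge N'/m$, so both terms are covered. In either case, some fixed $\sigma$ attains the average.

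*Confidence.* Let $t=\ln(1/(4\delta))$, so that $\frac13\ln(1/\delta)\le t\le m$. Use only the index $a=1$.

If $L_0m<t$, give $z_{1,\sigma_1}$ probability $t/(2m)$. With probability at least $e^{-t}\ge\delta$, the sample consists of copies of $z_{N,+}$. Choose $\sigma_1$ so that $\bar f_{1,\sigma_1}\ge1/2$ on this sample. The excess is then at least $t/(4m)$.

If $L_0m\ge t$, use the noisy distribution with $N'=1$ and $\beta=\frac12\sqrt{t/(L_0m)}$. The two sample laws $P_+,P_-$ have KL divergence at most $t$. The Bretagnolle–Huber inequality [Tsybakov, 2009, Lemma 2.6] gives $P_+(A)+P_-(A^{\rm c})\ge\frac12e^{-t}=2\delta$ for every event $A$. Take $A=\{\bar f_{1,+}\ge1/2\}$. For one of the two signs, $\bar f_{1,\sigma_1}\ge1/2$ with probability at least $\delta$. By (8), the excess is then at least $\frac14\sqrt{L_0t/m}$. ∎
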